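# COMPLETE CONSISTENCY OF THE WAVELET REGRESSION ESTIMATOR AND PAIRWISE CANCELLATION OF STATIONARY NEGATIVELY DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far negative dependence can replace moments in the complete consistency of the wavelet regression estimator. The design is equispaced, the scaling function is Lipschitz with compact support, the errors are centered and strictly stationary, and the function is estimated at an interior continuity point. At resolution $2^m\asymp n^{1/3}$, a moment of order $5/2$ is known to suffice for negatively superadditive dependent (NSD) errors. We prove that a moment of order $5/4$ is necessary and that this order is attained. For negatively associated (NA) errors, complete consistency holds if and only if the errors cancel in pairs, in a precise sense, and we determine all marginal laws for which this can happen. The same criterion holds for NSD errors with a moment of order $7/4$, and a counterexample shows that $7/4$ cannot be lowered. The results are proved for all resolutions $2^m\asymp n^{a}$, $0<a<1$.

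*Mathematics subject classification* (2020): 62G08, 62G20, 60F15, 60E15.

*Keywords and phrases:* Wavelet estimator, complete consistency, negative association, negatively superadditive dependence, stationary pairing, Wasserstein distance.

## 1. Introduction

Let an unknown function $g$ on $[0,1]$ be observed through the model

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad t_{ni}=(i-1/2)/n,\quad 1\le i\le n. \tag{1.1}$$

Given an orthonormal scaling function $\phi$ and a level $m=m(n)$, put $E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k)$. The wavelet estimator of Antoniadis et al. (1994) is

$$g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_{ni}}E_m(t,s)\,ds,\qquad A_{ni}=[(i-1)/n,\,i/n]. \tag{1.2}$$

It is *completely consistent* at $t$, in the sense of Hsu and Robbins (1947), if

$$\sum_{n=1}^\infty \mathrm P(|g_n(t)-g(t)|>\eta)<\infty\quad\text{for every }\eta>0. \tag{C}$$

We use two notions of negative dependence. A sequence has either property when all its finite subvectors do.

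**DEFINITION 1.1** (Joag-Dev and Proschan 1983). A random vector is *negatively associated* (NA) if any two bounded nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.

**DEFINITION 1.2** (Hu 2000). A function $\psi$ on $\mathbb R^n$ is *superadditive* if $\psi(\mathbf x\vee\mathbf y)+\psi(\mathbf x\wedge\mathbf y)\ge\psi(\mathbf x)+\psi(\mathbf y)$. A vector $\mathbf X$ is *negatively superadditive dependent* (NSD) if $\mathrm E\psi(\mathbf X)\le \mathrm E\psi(\mathbf X^*)$ for every superadditive $\psi$ for which the expectations exist. Here $\mathbf X^*$ has independent coordinates and the same marginals as $\mathbf X$.

NA implies NSD by a theorem of Christofides and Vaggelatou (2004).

Complete consistency under negative dependence has a large literature. For general weights, see Wang et al. (2014) for NSD errors, Yang et al. (2018) for extended negatively dependent errors and Chen et al. (2023) for widely orthant dependent errors. For wavelet weights, see Ding (2020) and Wang et al. (2021). Ding and Jiang (2023) proved (C) for NSD errors with a moment of order $5/2$ when $2^m=O(n^{1/3})$, improving the order $3$ of Ding (2020).

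These results show that negative dependence does no harm. We ask whether it can help: *when does (C) hold although the moment condition fails?* For independent errors it never does, for the reason found by Erdős (1949): a single large error spoils the average. The converse theorems that we know under negative dependence, such as those of Liang et al. (2010), concern maxima of partial sums, in which a large summand cannot be hidden. In (1.2), however, neighboring weights are nearly equal, so a large error can be offset by a nearby error of the opposite sign. The following notion measures this effect.

**DEFINITION 1.3.** A *pairing* of a stationary sequence $\{\varepsilon_i,i\in\mathbb Z\}$ is a random map $\tau:\mathbb Z\to\mathbb Z$, possibly on an enlarged probability space, such that $\tau(\tau(i))=i$ and $\{(\varepsilon_i,\tau(i)-i)\}$ is stationary. Fixed points are allowed. The *cost* of the index $i$ is

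$$R_i=\max\Big\{|\varepsilon_i+\varepsilon_{\tau(i)}|,\ \sqrt{|\tau(i)-i|\,|\varepsilon_i|}\Big\}.$$

Under the assumptions of Section 2, with $2^m\asymp n^{1/3}$ and stationary NA errors, we show that (C) holds exactly when $\mathrm ER_0^{5/2}<\infty$ for some pairing. For NSD errors this condition is sufficient, and it is necessary given a moment of order $7/4$. Below that order, NSD errors can cancel in triples and satisfy (C) with a marginal law for which no stationary NA sequence does. We know of no earlier characterization of the individual negatively dependent sequences that satisfy (C).

Section 2 states the assumptions and results, Section 3 contains the lemmas, Section 4 gives the proofs, and Section 5 works out two examples. We write $I(\cdot)$ for the indicator function, $x^\pm=\max(\pm x,0)$ and $T(x)=\mathrm P(|\varepsilon_0|>x)$. The letter $C$ denotes constants that may change from line to line, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$.

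## 2. Assumptions and main results

The following assumptions are used.

(A1) $g$ is bounded on $[0,1]$ and continuous at the fixed point $t\in(0,1)$.

(A2) $\phi$ is a compactly supported Lipschitz orthonormal scaling function with $\int\phi=1$.

(A3) $n2^{-m}\asymp n^{1/(q-1)}$ for some $q>2$.

(A4) $\{\varepsilon_i,i\in\mathbb Z\}$ is strictly stationary, $\mathrm E|\varepsilon_0|<\infty$, $\mathrm E\varepsilon_0=0$, and $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ has the law of $(\varepsilon_1,\dots,\varepsilon_n)$.

**REMARK 2.1.** The resolution $2^m\asymp n^{1/3}$ corresponds to $q=5/2$. Assumption (A2) covers the Daubechies (1992) scaling functions with at least three vanishing moments, but not the Haar function. Our setting is narrower than that of Ding and Jiang (2023) in requiring stationarity, equal spacing, compact support and a two-sided bound on $2^m$.

The cancellation condition is

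$$\mathrm ER_0^{\,q}<\infty\quad\text{for some pairing of }\{\varepsilon_i\}. \tag{P}$$

**THEOREM 2.1.** *Assume (A1)–(A4), and let $\{\varepsilon_i\}$ be NSD. Then*

(i) *(P) implies (C);*

(ii) *(C) implies $\mathrm E|\varepsilon_0|^{q/2}<\infty$.*

**THEOREM 2.2.** *Assume (A1)–(A4). Suppose that $\{\varepsilon_i\}$ is NA, or that it is NSD with $\mathrm E|\varepsilon_0|^{(q+1)/2}<\infty$. Then (C) holds if and only if (P) holds.*

**THEOREM 2.3.** *Assume (A1)–(A3), and let $F$ be a distribution function with mean zero. A stationary NA error sequence with marginal $F$ satisfying (C) exists if and only if $\int|x|^{q/2}dF(x)<\infty$ and*

$$\int_0^1\big|F^{-1}(u)+F^{-1}(1-u)\big|^q\,du<\infty. \tag{2.1}$$

**THEOREM 2.4.** *Assume (A1)–(A3). There is a centered stationary NSD error sequence, with finite moments of all positive orders below $(q+1)/2$, that satisfies (C) but neither (2.1) nor (P).*

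**REMARK 2.2.** For the trivial pairing $\tau(i)=i$, condition (P) reads $\mathrm E|\varepsilon_0|^q<\infty$. For $q=5/2$ this is the condition of Ding and Jiang (2023).

Condition (2.1) says that $F$ is at finite $q$-Wasserstein distance from its reflection. Every symmetric $F$ satisfies it, so the order $q/2$ in Theorem 2.1 is exact: negative dependence can halve the required order, and can do no more. By Theorem 2.4, the order $(q+1)/2$ in Theorem 2.2 cannot be lowered.

**REMARK 2.3.** Condition (P) does not involve $g$, $t$ or $\phi$. In Theorem 2.2, complete consistency for one admissible choice of these therefore implies it for all.

## 3. Some lemmas

The first lemma collects standard facts from Joag-Dev and Proschan (1983), Hu (2000) and, for weak limits, Müller and Scarsini (2000). The statement on mixtures is immediate from Definition 1.2.

**LEMMA 3.1.** (i) *NSD is preserved by taking subvectors, permuting coordinates, changing all signs, applying nondecreasing functions to the coordinates, concatenating or adding independent NSD vectors, mixing laws with the same one-dimensional marginals, and passing to weak limits.*

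(ii) *If $\mathbf X$ is NSD and the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathrm E\prod f_i(X_i)\le\prod \mathrm Ef_i(X_i)$.*

(iii) *Every pair $(U,-U)$ is NA. NA is preserved by concatenating independent NA vectors and by taking nondecreasing functions of disjoint sets of coordinates.*

The next criterion is the argument of Christofides and Vaggelatou (2004); see also Rüschendorf (2004).

**LEMMA 3.2.** *Let $X_1,\dots,X_n$ take finitely many values. If $\operatorname{Cov}(I(X_i>s),\psi(X_{i+1},\dots,X_n))\le0$ for all $i$, $s$ and nondecreasing $\psi$, then $\mathbf X$ is NSD.*

*Proof.* Let $s_0<\dots<s_l$ be the values of $X_1$, let $\mathbf X'=(X_2,\dots,X_n)$, and let $\psi$ be superadditive. Then

$$\psi(\mathbf X)=\psi(s_0,\mathbf X')+\sum_{k=1}^lI(X_1>s_{k-1})\,[\psi(s_k,\mathbf X')-\psi(s_{k-1},\mathbf X')],$$

and each bracket is nondecreasing in $\mathbf X'$. So the expectation does not decrease when $X_1$ is replaced by an independent copy. Condition on that copy and use induction. □

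By Lemma 3.1(ii), the proof of the inequality of Bennett (1962) applies without change to NSD variables. We use it in the following form.

**LEMMA 3.3.** *If $\xi_1,\dots,\xi_n$ are NSD, $|\xi_i|\le b$ and $\sum \mathrm E\xi_i^2\le V$, then for $x>0$,*

$$\mathrm P\Big(\Big|\sum(\xi_i-\mathrm E\xi_i)\Big|\ge x\Big)\le2\Big(\frac{eV}{2bx}\Big)^{x/(2b)}.$$

From now on, **$r$ and $h$ range over the powers of two** $1,2,4,\dots$, and $r$ is taken large when necessary. Probabilities $\pi(r)$, or the corresponding events, are called *negligible* if $\sum_rr^{q-1}\pi(r)<\infty$. For $Y\ge0$ and $\alpha,c>0$,

$$\mathrm EY^\alpha<\infty\iff\sum_rr^\alpha\,\mathrm P(Y>cr)<\infty. \tag{3.1}$$

An *$r$-kernel* with constant $K$ is a sequence $w=(w_k)_{k\in\mathbb Z}$ such that

$$w_k=0\ \text{ for }|k|>r,\qquad\sum_kw_k=1,\qquad|w_{k+1}-w_k|\le Kr^{-2}\ \text{ for all }k.$$

It satisfies $|w_k|\le2K/r$ and $\sum_k|w_{k+1}-w_k|\le4K/r$.

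**LEMMA 3.4.** *Under (A1)–(A4) there are a constant $K$ and, for large $n$, $r(n)$-kernels $w^{(n)}$ with this constant such that $\sharp\{n:r(n)=r\}\asymp r^{q-1}$, and (C) is equivalent to*

$$\sum_n\mathrm P\Big(\Big|\sum_kw^{(n)}_k\varepsilon_k\Big|>\eta\Big)<\infty\quad\text{for every }\eta>0.$$

*Proof.* The function $E_m(t,\cdot)$ vanishes at distance more than $C2^{-m}$ from $t$ and has Lipschitz constant at most $C4^m$. Its integral is $1$, because $\sum_k\phi(x-k)=1$. For large $n$ its support lies in $(0,1)$.

Define $A_{ni}$ for all $i\in\mathbb Z$ as in (1.2), and let $w_k^{(n)}$ be the integral of $E_m(t,\cdot)$ over $A_{n,k+\lfloor nt\rfloor}$. Let $r(n)$ be the power of two in $[C_0n^{1/(q-1)},2C_0n^{1/(q-1)})$. By (A3), $w^{(n)}$ is an $r(n)$-kernel if $C_0$ and then $K$ are large enough, and the counting statement is clear. Since $\sum_k|w_k^{(n)}|\le6K$ and $2^{-m}\to0$, (A1) gives $\mathrm Eg_n(t)\to g(t)$. By (A4), $g_n(t)-\mathrm Eg_n(t)$ has the law of $\sum_kw^{(n)}_k\varepsilon_k$. □

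We fix this $K$. The next lemma says that many translates of a kernel detect an unbalanced pair of errors. The case $j=i$, $x'=0$ covers a single error.

**LEMMA 3.5.** *There is $\kappa=\kappa(K)>0$ with the following property. Let $w$ be an $r$-kernel, let $|i-j|\le2r$ and $x,x'\in\mathbb R$, and suppose that*

$$\Lambda=\frac{|x+x'|}{r}+\frac{|x|\,|i-j|}{r^2}>0.$$

*Then $|xw_{i-s}+x'w_{j-s}|\ge\kappa\Lambda$ for at least $\kappa r$ integers $s$, each within distance $r$ of $i$ or $j$.*

*Proof.* Put $f(s)=xw_{i-s}+x'w_{j-s}=x(w_{i-s}-w_{j-s})+(x+x')w_{j-s}$. Then $|f|\le2K\Lambda$, and $f$ is nonzero at no more than $6r$ points, all within distance $r$ of $i$ or $j$. With $\mu=\sum_kkw_k$ we have $|\mu|\le6Kr$ and

$$\sum_sf(s)=x+x',\qquad\sum_s(s-j+\mu)f(s)=x(i-j).$$

Hence $r\Lambda\le(4+6K)\sum|f(s)|$. If the conclusion failed, then $\sum|f(s)|\le(6+2K)\kappa r\Lambda$. This is impossible when $\kappa(4+6K)(6+2K)<1$. □

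Put $p=\min(2,q/2)>1$, and fix an even integer $N$ with $(p-1)N/2\ge q+3$. Let $W_r=[-9Nr,9Nr]\cap\mathbb Z$. For $0<\delta<1$, let $G_r(\delta)$ be the event that at most $N$ indices $k\in W_r$ have $|\varepsilon_k|>\delta r$ and that

$$\Big|\sum_{k\in J}\varepsilon_kI(|\varepsilon_k|\le\delta r)\Big|\le3N\delta r\quad\text{for every interval }J\subset W_r.$$

**LEMMA 3.6.** *Assume (A4), and let $\{\varepsilon_i\}$ be NSD with $\mathrm E|\varepsilon_0|^{q/2}<\infty$. Then $\mathrm P(G_r(\delta)^c)=O(r^{-q-1})$ for each fixed $\delta$.*

*Proof.* Put $y=\delta r$. Among more than $N$ exceedances, $N/2$ have the same sign. By Lemma 3.1(ii), this has probability at most $C(rT(y))^{N/2}=O(r^{-q-3})$.

Let $\xi_k=\max(-y,\min(\varepsilon_k,y))$. These variables are NSD, with $\mathrm E\xi_k^2\le Cy^{2-p}$ and $\mathrm E\xi_k=o(1)$. Lemma 3.3 with $b=y$ and $x=Ny$ gives $\mathrm P(|\sum_{J}\xi_k|>2Ny)=O(r^{-q-3})$, uniformly over the $O(r^2)$ intervals $J$. Deleting at most $N$ exceedances changes such a sum by at most $Ny$. □

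**LEMMA 3.7.** *Let $f$ vanish outside $J=[i-h,i+h]\cap\mathbb Z\subset W_r$ and satisfy $|f(k+1)-f(k)|\le1/h$ for all $k$. For any pairing, put $\rho=\max_{k\in J}R_k$. Then, on $G_r(\delta)$,*

$$\Big|\sum_kf(k)\varepsilon_k\Big|\le14N(\delta r+\rho+\rho^2/h).$$

*Proof.* We have $|f|\le2$, and $f$ has total variation at most $4$. By summation by parts, the terms with $|\varepsilon_k|\le\delta r$ contribute at most $12N\delta r$.

Let $k$ be one of the at most $N$ remaining indices in $J$. If $\tau(k)=k$ or $|\varepsilon_{\tau(k)}|\le\delta r$, then $|\varepsilon_k|\le\delta r+\rho$. Otherwise group $k$ with $\tau(k)$, whose term is zero if $\tau(k)\notin J$. The two terms add up to

$$(f(k)-f(\tau(k)))\varepsilon_k+f(\tau(k))(\varepsilon_k+\varepsilon_{\tau(k)}),$$

which has modulus at most $\rho^2/h+2\rho$. □

## 4. Proofs of the main results

*Proof of Theorem 2.1.* (i) Since $|\varepsilon_0|\le\max(R_0,R_0^2)$, (P) gives $\mathrm E|\varepsilon_0|^{q/2}<\infty$. Let $w$ be an $r$-kernel, and apply Lemma 3.7 with $h=r$ and $f(k)=rw_k/K$. We obtain

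$$\mathrm P\Big(\Big|\sum_kw_k\varepsilon_k\Big|>42NK\delta\Big)\le \mathrm P(G_r(\delta)^c)+3r\,\mathrm P(R_0>\delta r).$$

The right side is negligible by Lemma 3.6 and (3.1). As $\delta$ is arbitrary, Lemma 3.4 gives (C).

(ii) Assume (C). For each $r$, choose among the $w^{(n)}$ with $r(n)=r$ a kernel $w$ that minimizes $\mathrm P(|\sum w_k\varepsilon_k|>\kappa/16)$. By Lemma 3.4 these minima are negligible. Put $Z(s)=\sum_kw_{k-s}\varepsilon_k$ and

$$B_r=\{|Z(s)|>\kappa/16\text{ for at least }\kappa r\text{ integers }s\in W_r\}. \tag{4.1}$$

By stationarity and Markov's inequality, $B_r$ is negligible.

Let $c_0=\kappa/(4K)$, and fix an integer $l\ge1$ with $\theta:=4^{-l}\le c_0/(4q)$. For a constant $A$ to be chosen below, put $\lambda=1+4KA/\kappa$ and $M=\lambda r^2$. With maxima and sums over $|k|\le5r$, define

$$U^\pm=\max\varepsilon_k^\pm,\qquad\Delta^\pm=\sum\varepsilon_k^\pm-U^\pm,$$

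$$H_1^\pm=\{U^\pm>\theta M,\ \Delta^\pm>Ar\},\qquad H_2^\pm=\Big\{\sum\min(\varepsilon_k^\pm,\theta M)>c_0M\Big\}.$$

We claim that

$$\Big\{\max_{|i|\le r}|\varepsilon_i|>M\Big\}\subset B_r\cup H_1^+\cup H_1^-\cup H_2^+\cup H_2^-. \tag{4.2}$$

By symmetry, suppose that $\varepsilon_i>M$ with $|i|\le r$, and that none of the last four events occurs. Then $\Delta^+\le Ar<M$, so $\varepsilon_i=U^+$.

If $U^-\le\theta M$, then $\sum\varepsilon_k^-\le c_0M$. Lemma 3.5 for the single error $\varepsilon_i$ gives at least $\kappa r$ values of $s$ with

$$|Z(s)|\ge\kappa M/r-2K(Ar+c_0M)/r=\kappa\lambda r/2-2KA\ge\kappa.$$

If $U^->\theta M$, then $\Delta^-\le Ar$. Choose $j$ with $\varepsilon_j=-U^-$ and $|j|\le5r$. Apply Lemma 3.5 to $\varepsilon_i,\varepsilon_j$ when $|i-j|\le2r$. Otherwise apply it to $\varepsilon_i$ alone, and note that $w_{j-s}=0$ for the resulting $s$. Either way $\Lambda\ge\lambda$, and the other errors contribute at most $4KA$. Again $|Z(s)|\ge\kappa$ for at least $\kappa r$ values of $s$. This proves (4.2).

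Lemma 3.3 with $b=\theta M$, $x=c_0M/2$ and $V=CrM$ gives $\mathrm P(H_2^\pm)=O(r^{-q})$. By Markov's inequality and Lemma 3.1(ii),

$$\mathrm P(H_1^\pm)\le\frac1{Ar}\sum_{k\ne j}\mathrm E\big[I(\varepsilon_k^\pm>\theta M)\varepsilon_j^\pm\big]\le\frac{121\,\mathrm E|\varepsilon_0|}{A}\,rT(\theta M).$$

Lemma 3.1(ii), applied to the heavier tail, also shows that the left side of (4.2) has probability at least $1-e^{-rT(M)}$. This is at least $rT(M)/2$, since $rT(M)\to0$. Thus $v(r)=r^qT(\lambda r^2)$ satisfies

$$v(r)\le b(r)+484\cdot2^{lq}A^{-1}\mathrm E|\varepsilon_0|\;v(2^{-l}r),\qquad\sum_rb(r)<\infty.$$

Choose $A$ so that the coefficient of $v(2^{-l}r)$ is at most $1/2$. Then the partial sums of $\sum_rv(r)$ are bounded, and (3.1) with $Y=|\varepsilon_0|^{1/2}$ completes the proof. □

*Proof of Theorem 2.2.* By Theorem 2.1, we may assume (C) and $\mathrm E|\varepsilon_0|^{q/2}<\infty$, and must prove (P). We keep the notation $w$, $Z(s)$ and $B_r$ of (4.1).

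*Step 1. The pairing.* We join mutually nearest partners, a device familiar from invariant matchings of point processes (Holroyd et al. 2009). Call $j$ a *candidate* for $i$ if

$$0<|j-i|\le|\varepsilon_i|\quad\text{and}\quad|\varepsilon_i+\varepsilon_j|\le|\varepsilon_i|/2.$$

Let $\sigma(i)$ be the nearest candidate, taking the left one in a tie, and let $\sigma(i)=i$ if there is none. Put $\tau(i)=\sigma(i)$ if $\sigma(\sigma(i))=i$, and $\tau(i)=i$ otherwise. This is a pairing, and $R_i\le2|\varepsilon_i|$.

*Step 2. How a large cost can arise.* Put

$$\gamma=\min\{1/32,\ \kappa/(128K)\},\qquad\delta=\gamma(8N)^{-N-1},\qquad y=\delta r,$$

and define

$$S_h(i)=\sum_k\Big(1-\frac{|k-i|}h\Big)^+\varepsilon_k=\frac1h\sum_{d=0}^{h-1}\ \sum_{|k-i|\le d}\varepsilon_k.$$

Let $D_r$ be the event that, for some $j\in W_r$, some $h\le r$ and some common choice of sign,

$$\pm\varepsilon_j>y\quad\text{and}\quad\max_{h\le|i-j|\le8Nh}\big(\pm S_h(i)\big)>y. \tag{4.3}$$

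Let $D_r'$ be the event that two errors of the same sign in $W_r$ have modulus greater than $y$. We claim that

$$\Big\{\max_{|i|\le r}R_i>r\Big\}\cap G_r(\delta)\subset B_r\cup(D_r\cap D_r'). \tag{4.4}$$

Suppose that $G_r(\delta)$ occurs, that $R_{i_0}>r$ for some $|i_0|\le r$, and that the right side of (4.4) does not occur. Then $|\varepsilon_{i_0}|>r/2$.

Put $y_l=(8N)^ly$. For some $l\in\{0,\dots,N\}$, no $|\varepsilon_k|$ with $k\in W_r$ lies in $(y_l,y_{l+1}]$. Set $z=4Ny_l$, so that $y\le z\le\gamma r$ and $2z=y_{l+1}$. Call $k\in W_r$ a *peak* if $|\varepsilon_k|>2z$, and give it the sign of $\varepsilon_k$.

Over any interval in $W_r$, the sum of the errors at non-peaks has modulus at most $3Ny+Ny_l\le z$. Therefore, whenever the relevant support lies in $W_r$, non-peaks contribute at most $z$ to $S_h(i)$ and at most $4Kz/r\le\kappa/32$ to $Z(s)$.

The index $i_0$ is a peak. Let $\mathcal C$ be the set of peaks reachable from $i_0$ through peaks by steps of length at most $2r$. It lies in $[-2Nr,2Nr]$ and has diameter at most $2Nr$. We show that some $j\in\mathcal C$ has the following two properties. First, each of $i_0,j$ is the other's unique nearest member of $\mathcal C$ of the opposite sign. Second,

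$$|\varepsilon_{i_0}+\varepsilon_j|\le r/8,\qquad|i_0-j|\,|\varepsilon_{i_0}|\le r^2/8. \tag{4.5}$$

*Case 1: no two members of $\mathcal C$ have the same sign.* Then $\mathcal C=\{i_0\}$, or $\mathcal C=\{i_0,j\}$ with $|i_0-j|\le2r$. Apply Lemma 3.5 to these errors, with $x=\varepsilon_{i_0}$. For the resulting $s$, no other peak contributes to $Z(s)$. If $\Lambda\ge1/8$, then $|Z(s)|\ge\kappa/8-\kappa/32$, and $B_r$ occurs. So $\Lambda<1/8$, which excludes $\mathcal C=\{i_0\}$ and gives (4.5).

*Case 2: two members of $\mathcal C$ have the same sign.* Then $D_r'$ occurs, so $D_r$ does not. Let $i\in\mathcal C$ share its sign with another member, and let $d_i$ be the distance to the nearest such member. Let $h_i$ be the largest power of two not exceeding $\max\{1,\min(d_i/4,r)\}$. Then $h_i\le d_i\le8Nh_i$. As $D_r$ does not occur, $\operatorname{sgn}(\varepsilon_i)S_{h_i}(i)\le y\le z$. Hence

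$$|\varepsilon_i|\le2z+\sum_k\Big(1-\frac{|k-i|}{h_i}\Big)^+|\varepsilon_k|, \tag{4.6}$$

where $k$ runs over the members of $\mathcal C$ of the opposite sign. Since $|\varepsilon_i|>2z$, some term is positive. So $h_i\ge2$, and $O_i=\{k:|k-i|<d_i/4\}$ contains a member of the opposite sign.

The sets $O_i$ belonging to members of one sign are disjoint. So the other sign occurs at least as often, and the argument applies to it too. Thus the two signs occur equally often, and every $O_i$, $i\in\mathcal C$, contains exactly one member $i'$ of the opposite sign. This $i'$ is the unique nearest such member to $i$.

Every other member with the sign of $i$ is at distance more than $3d_i/4$ from $i'$, so $(i')'=i$. Now (4.6) for $i$ and $i'$ reads

$$|\varepsilon_i|\le2z+\Big(1-\frac{|i-i'|}{h_i}\Big)|\varepsilon_{i'}|,\qquad|\varepsilon_{i'}|\le2z+\Big(1-\frac{|i-i'|}{h_{i'}}\Big)|\varepsilon_i|.$$

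These inequalities give $|\varepsilon_i+\varepsilon_{i'}|\le2z$. Adding them gives $|i-i'|\,|\varepsilon_i|\le4zr$. Since $z\le r/32$, (4.5) holds with $j=i_0'$.

In both cases, (4.5) yields $|i_0-j|<r/4$ and $|\varepsilon_j|>3r/8$, so $i_0$ and $j$ are candidates for each other. Any candidate for either of them has the opposite sign and modulus at least $3r/16>2z$. If it lies within distance $|i_0-j|$, it therefore belongs to $\mathcal C$. Hence $\sigma(i_0)=j$ and $\sigma(j)=i_0$. Then (4.5) gives $R_{i_0}\le r$, a contradiction. This proves (4.4).

*Step 3. Summation.* On $G_r(\delta)$, at most $N$ indices $|i|\le r$ have $R_i>r$. Take the expected number of such indices, and use (4.4) and Lemma 3.6. For $a(r)=r^q\,\mathrm P(R_0>r)$ we get

$$a(r)\le b(r)+Nr^{q-1}\mathrm P(D_r\cap D_r'),\qquad\sum_rb(r)<\infty. \tag{4.7}$$

By (3.1), it remains to show that $\sum_ra(r)<\infty$.

Suppose first that the errors are NSD with $\mathrm E|\varepsilon_0|^{(q+1)/2}<\infty$. Lemma 3.1(ii) gives $r^{q-1}\mathrm P(D_r')\le C[r^{(q+1)/2}T(\delta r)]^2$, which is summable by (3.1).

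Suppose now that the errors are NA. The second event in (4.3) does not involve $\varepsilon_j$, and it is monotone in the same direction as the first. Hence

$$\mathrm P(D_r)\le CrT(y)\sum_{h\le r}\mathrm P\Big(\max_{|i|\le8Nh}|S_h(i)|>y\Big). \tag{4.8}$$

Let $\delta'=\delta/(42N)$. By Lemma 3.7, the maximum in (4.8) is at most $y$ if $G_r(\delta')$ occurs and $R_k\le\delta'\sqrt{rh}$ for all $|k|\le9Nh$.

Let $a^*(r)$ be the maximum of $a$ over the powers of two not exceeding $r/2$. For large $r$ we have $1\le\delta'\sqrt{rh}\le r/2$. Rounding down to a power of two, we bound each probability in the sum in (4.8) by

$$Ch\,\mathrm P(R_0>\delta'\sqrt{rh})+Cr^{-q-1}\le Ca^*(r)\,r^{-q/2}h^{1-q/2}+Cr^{-q-1}.$$

Since $q>2$, the series $\sum_hh^{1-q/2}$ converges. Thus (4.7) becomes

$$a(r)\le b(r)+Cr^{q/2}T(\delta r)\,(1+a^*(r)).$$

Both $b(r)$ and $r^{q/2}T(\delta r)$ are summable. In particular they tend to zero, so $a$ is bounded. The same inequality then shows that $a$ is summable. □

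*Proof of Theorem 2.3.* We first show that (P) implies (2.1) for every stationary sequence. For a pairing and a bounded Borel function $f$, the usual mass transport identity gives

$$\mathrm Ef(\varepsilon_{\tau(0)})=\sum_j\mathrm E[f(\varepsilon_j)I(\tau(j)=0)]=\sum_j\mathrm E[f(\varepsilon_0)I(\tau(0)=-j)]=\mathrm Ef(\varepsilon_0).$$

So $(\varepsilon_0,-\varepsilon_{\tau(0)})$ couples $F$ with its reflection. Among couplings $(X,X')$ of two laws on the line, the quantile coupling minimizes $\mathrm E|X-X'|^q$ (Cambanis et al. 1976). The integral in (2.1) is therefore at most $\mathrm ER_0^q$. Necessity now follows from Theorems 2.1 and 2.2.

For sufficiency, let $U_i$ be independent and uniform on $(0,1)$, and put

$$V_i=\tfrac12+\tfrac12\operatorname{sgn}(U_i-U_{i+1})\max(U_i,U_{i+1})^2,\qquad\varepsilon_i=F^{-1}(V_i).$$

Each $V_i$ is uniform and is a nondecreasing function of $(U_i,-U_{i+1})$. By Lemma 3.1(iii), $\{\varepsilon_i\}$ is a stationary NA sequence with marginal $F$.

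Pair $i-1$ with $i$ whenever $U_i>\max(U_{i-1},U_{i+1})$, and leave all other indices fixed. The pairs are disjoint, and on each of them $V_{i-1}+V_i=1$. Given $V_0=v$, the index $0$ is fixed with probability $1-\sqrt{|2v-1|}\le2\min(v,1-v)$. Hence

$$\mathrm ER_0^q\le\int_0^1|F^{-1}(v)+F^{-1}(1-v)|^qdv+\mathrm E|\varepsilon_0|^{q/2}+2^{q+1}\int_0^1|F^{-1}(v)|^q\min(v,1-v)\,dv.$$

By monotonicity of $F^{-1}$, we have $|F^{-1}(v)|^{q/2}\min(v,1-v)\le \mathrm E|\varepsilon_0|^{q/2}$, so the last integral is finite. Thus (P) holds, and Theorem 2.1 gives (C). □

*Proof of Theorem 2.4. Step 1. An NSD block containing triples.* Fix an integer $L\ge2$ and $0<\beta\le1/2$. Let $\mathbf e_1,\dots,\mathbf e_L$ be the unit vectors of $\mathbb R^L$. Let $J_0$ be a uniform index, and let $(J_1,J_2)$ be an independent uniform pair of distinct indices. Independently of these, choose

$$(\mathbf a,\mathbf b)=\begin{cases}(0,\,0)&\text{with probability }1-\beta,\\(\mathbf e_{J_0},\,\mathbf e_{J_0})&\text{with probability }\beta-\beta^2,\\(\mathbf e_{J_1},\,\mathbf e_{J_0})&\text{with probability }3\beta^2/4,\\(\mathbf e_{J_1}+\mathbf e_{J_2},\,2\mathbf e_{J_0})&\text{with probability }\beta^2/4.\end{cases}$$

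We check the condition of Lemma 3.2 for $(-b_1,\dots,-b_L,a_1,\dots,a_L)$. The laws $\mu_0,\mu_1,\mu_2$ of $0$, $\mathbf e_{J_1}$, $\mathbf e_{J_1}+\mathbf e_{J_2}$ increase stochastically, and $\mathbf a$ has the law

$$(1-\beta)\mu_0+(\beta-\beta^2/4)\mu_1+(\beta^2/4)\mu_2.$$

Given $b_j=2$, its law is $\mu_2$. Given $b_j\ge1$, its law is $(1-\beta)\delta_{\mathbf e_j}+(3\beta/4)\mu_1+(\beta/4)\mu_2$. Both dominate the unconditional law, and in both cases the other $-b_k$ take their largest value $0$. This verifies the condition for $-b_j$.

Given $a_i=1$, the other coordinates of $\mathbf a$ contain one uniformly placed $1$ with probability $(\beta^2/2)/(\beta+\beta^2/4)\le\beta/2$, and vanish otherwise. Unconditionally they are exchangeable and contain a $1$ with probability at least $\beta(1-1/L)\ge\beta/2$. So conditioning decreases them stochastically, which verifies the condition for $a_i$. The block is therefore NSD.

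*Step 2. The sequence.* Concatenate independent copies of $(a_1,-b_1,a_2,-b_2,\dots,a_L,-b_L)$ into a sequence $\{Q_i,i\in\mathbb Z\}$. Take an independent copy $\{Q_i'\}$ and an independent uniform shift $\Theta\in\{1,\dots,2L\}$, and put

$$X_i=Q_{i+\Theta}+Q'_{i+1+\Theta}.$$

Given $\Theta$, this sequence is NSD, and every term has the law of $a_1-b_1'$, where $b_1'$ is an independent copy of $b_1$. By Lemma 3.1(i), $\{X_i\}$ is NSD. It is stationary and centered, its values lie in $\{-2,-1,0,1\}$, and

$$\mathrm P(X_0\ne0)\le3\beta/L,\qquad \mathrm P(X_0=-2)\ge\beta^2/(8L).$$

For $k\ge1$, put

$$x_k=10^k,\qquad L_k=\lceil x_k/k\rceil,\qquad\beta_k=(L_kx_k^{-q})^{1/2}.$$

Take independent sequences $X^{(k)}$ with parameters $(L_k,\beta_k)$, and set $\varepsilon_i=\sum_kx_kX_i^{(k)}$. Since $\beta_k/L_k\le k^{1/2}x_k^{-(q+1)/2}$, almost surely only finitely many terms are nonzero, and the series converges in $L^\alpha$ for $1\le\alpha<(q+1)/2$. The sequence $\{\varepsilon_i\}$ is stationary, centered and NSD.

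*Step 3. Failure of (2.1) and (P).* For large $k$, with probability at least $x_k^{-q}/16$ we have $X_0^{(k)}=-2$ and $X_0^{(l)}=0$ for all $l>k$. In that case $-\varepsilon_0\in[17x_k/9,20x_k/9]$. On the other hand, inspection of the last nonzero term shows that $\varepsilon_0$ never lies in $(10x_k/9,70x_k/9)$.

Hence, for any copy $\varepsilon_0'$ of $\varepsilon_0$, however coupled, each large $k$ contributes at least $2^{-q}/16$ to $\mathrm E|\varepsilon_0+\varepsilon_0'|^q$. So (2.1) fails. By the first paragraph of the preceding proof, (P) fails too.

*Step 4. Complete consistency.* Let $w$ be an $r$-kernel and let $0<\delta<1$. The variables $\xi_i=\sum_{x_k\le\delta r}x_kX_i^{(k)}$ are centered and NSD, with $|\xi_i|\le3\delta r$ and $\mathrm E|\xi_i|^p\le C$. Apply Lemma 3.3 to $\{w_i^+\xi_i\}$ and to $\{w_i^-\xi_i\}$, with $b=6K\delta$, $x=Nb$ and $V=Cr^{1-p}$. Outside a negligible event, $|\sum w_i\xi_i|\le12NK\delta$.

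The remainder $\varepsilon_i-\xi_i$ is made up of blocks from levels $k$ with $x_k>\delta r$. Call such a block *active* if it has a nonzero entry in $[-r,r]$. Only active blocks contribute to $\sum w_i(\varepsilon_i-\xi_i)$. The entries of a block sum to zero, so an active block contributes at most $4Kx_kd/r^2$, where $d$ is the diameter of its support. We have $d=1$ in the second case of Step 1, and $d\le2L_k$ in the last two.

Given all the shifts, the blocks are independent, and the expected number of active ones is at most $Cr\sum_{x_k>\delta r}\beta_k/L_k=O(r^{1-p})$. So more than $N$ blocks are active with probability $O(r^{-(p-1)N})$, which is negligible. The probability that some active block has $x_kd>\delta r^2$ is at most

$$Cr\sum_k\Big[\frac{\beta_k}{L_k}I(x_k>\delta r^2)+\frac{\beta_k^2}{L_k}I(2x_kL_k>\delta r^2)\Big].$$

Multiplying by $r^{q-1}$ and summing over $r$ gives at most

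$$C\sum_k\big[L_k^{-1/2}+(L_k/x_k)^{q/2}\big]<\infty.$$

Thus $\mathrm P(|\sum w_i\varepsilon_i|>16NK\delta)$ has a negligible bound that is uniform over $r$-kernels. Since $\delta$ is arbitrary, Lemma 3.4 gives (C). □

## 5. Examples

In this section (A1)–(A3) hold with $2^m\asymp n^{1/3}$, so that $q=5/2$.

**EXAMPLE 5.1.** Let $\varepsilon_i=\zeta_i-\theta\zeta_{i+1}$, where the $\zeta_i$ are independent, identically distributed and centered, and $0\le\theta\le1$. This sequence is NA. Standard normal $\zeta_i$ with $\theta=0.2$ give the errors simulated by Ding and Jiang (2023). For a general law,

$$\text{(C)}\iff\begin{cases}\mathrm E|\zeta_0|^{5/2}<\infty,&0\le\theta<1,\\ \mathrm E|\zeta_0|^{5/4}<\infty,&\theta=1.\end{cases}$$

For $\theta<1$, the trivial pairing gives sufficiency. For necessity, condition on $|\zeta_0|=x$. With probability tending to $1$ as $x\to\infty$, we have $|\zeta_k|\le(1-\theta)x/8$ for all $0<|k|\le x+1$. On this event every pairing has $R_0\ge(1-\theta)x/2$. So (P) forces $\mathrm E|\zeta_0|^{5/2}<\infty$.

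For $\theta=1$, necessity follows from Theorem 2.1. For sufficiency, pair $i-1$ with $i$ whenever $|\zeta_i|>\max(|\zeta_{i-1}|,|\zeta_{i+1}|)$. Then $|\varepsilon_0+\varepsilon_{\tau(0)}|\le4\zeta_*$, where $\zeta_*$ is the second largest of $|\zeta_{-1}|,\dots,|\zeta_2|$. Since $\mathrm E\zeta_*^{5/2}\le6(\mathrm E|\zeta_0|^{5/4})^2$ and $|\tau(0)|\le1$, (P) holds.

**EXAMPLE 5.2.** Let $F$ be centered, and suppose that for small $u$,

$$F^{-1}(u)=-u^{-1/\alpha},\qquad F^{-1}(1-u)=u^{-1/\alpha}+u^{-1/\alpha'},\qquad1<\alpha\le\alpha'.$$

By Theorem 2.3, some stationary NA sequence with marginal $F$ satisfies (C) if and only if $\alpha>5/4$ and $\alpha'>5/2$. The tails may therefore be far heavier than the classical condition allows, but the difference between them must still obey it.
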